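# One Extra Center Lets a Nearest-Neighbor Outlier Score Achieve Robust Clustering on Every Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to cluster noisy data is to score each point by its nearest-neighbor distances, delete the $z$ highest scores, and run $k$-Means on the rest. Jiang and Zhou proved that this loses only a constant factor if every optimal cluster is larger, by a constant factor, than the entire set of outliers. We remove that assumption.

We use a nearest-neighbor score with one real parameter, in which each point chooses its own number of neighbors and inherits the scores of nearby points. On every metric instance, for a suitable parameter and an explicit treatment of ties, deleting exactly $z$ points leaves a set that $k+1$ centers cluster at no more than $18$ times the optimal robust $k$-Means cost. With exactly $k$ centers, the same score gives ratio $O(1/\epsilon)$ after deleting $\epsilon\min\{z,n_{\min}\}$ further points, where $n_{\min}$ is the size of the smallest optimal cluster.

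We also prove matching limitations. The extra center and the factor $1/\epsilon$ are unavoidable for detectors that prefer a denser region to a sparser one. Monotone scores that use only a point's own neighbor distances fail even with $\sqrt z$ centers.

## 1 Introduction

Robust $k$-Means [3] asks for $k$ centers and $z$ points to discard so that the remaining points have the smallest sum of squared distances to the centers. Algorithms with worst-case guarantees usually make the two choices together [4, 11, 13]. In practice they are often separated: an outlier detector ranks the points, the worst are deleted, and an ordinary clustering algorithm handles the rest.

Two results justify this separation. Im et al. [9] delete the points that are not close to a dense ball. This loses a factor $9$, but may delete $(3k+2)z$ points. Jiang and Zhou [12] analyze the KNN heuristic [15], which ranks points by the distance to their $K$-th nearest neighbor. It deletes exactly $z$ points and loses a constant factor, provided every optimal cluster has at least $cz$ points for a constant $c>1$.

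That hypothesis is restrictive. It forces $z<n/k$, so with one percent of noise it fails on every instance with a hundred clusters. It also removes the main difficulty of the problem, because the outliers are too few to imitate a cluster. Without it, whether a small dense group is noise depends on how many centers the rest of the data needs. It is not clear that a local score can make this decision.

### 1.1 Our Contributions

We show that it can. For a *price* $p>0$, define

$$
r_p(y)=\min_{1\le K\le n}\frac1K\Big(p+\sum_{i=1}^K d(y,\mathrm{NN}(y,i))^2\Big),\qquad
s_p(x)=\min_{y}\ \max\{r_p(y),\,d(x,y)^2\}.\tag{1}
$$

Here $\mathrm{NN}(y,i)$ is the $i$-th nearest data point to $y$. The point $y$ ranges over the candidate centers, which in the basic case are the data points.

The value $r_p(y)$ is a mean squared KNN distance in which $y$ picks its own $K$ and pays $p/K$ for the choice. The *score* $s_p(x)$ is small when $x$ is close to a point with small $r_p$. Neither quantity involves $k$, $z$, or a clustering.

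**Theorem 1.1 (Informal).** *On every instance there is a price such that, after deleting $z$ points of highest score, the rest can be clustered with $k+1$ centers at cost at most $18\,\mathrm{OPT}$.*

**Theorem 1.2 (Informal).** *On every instance there is a price such that, after deleting $z+\lfloor\epsilon\min\{z,n_{\min}\}\rfloor$ points of highest score, the rest can be clustered with $k$ centers at cost $O(1/\epsilon)\,\mathrm{OPT}$.*

Section 4.1 specifies how equal scores are ordered. Since $n_{\min}\le n/k$ for a solution with $k$ clusters, the excess in Theorem 1.2 can be far below $\epsilon z$. Theorem 1.2 also implies a constant-factor guarantee under the hypothesis of [12].

| Detector | Reduction factor | Centers | Points deleted | Assumption |
|---|---|---|---|---|
| NKMeans [9] | $9$ | $k$ | $(3k+2)z$ | OPT is known or guessed |
| NKMeans [9] | $9$ | $k$ | $2z$ | the same, and $n_{\min}\ge3z$ |
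| OKMeans, OKMeans2 [12] | $9$, $5.98$ | $k$ | $z$ | $n_{\min}\ge 3z$ |
| **Theorem 4.2** | $18$ | $k+1$ | $z$ | **none** |
| **Theorem 4.7** | $18(2+1/\epsilon)$ | $k$ | $z+\epsilon\min\{z,n_{\min}\}$ | **none** |

*Table 1: Reductions from robust to standard $k$-Means by outlier detection. Our two results search over the price.*

**Lower Bounds.** Section 5 shows that the form of these theorems cannot be improved.

- With $k$ centers and $(1+\epsilon)z$ deletions, a detector that keeps a denser region ahead of a sparser one has ratio at least $1/(\epsilon+6/n)$, even on the line. At $\epsilon=0$, one extra center is therefore necessary as well as sufficient.
- Without the second step in (1), no monotone function of a point's neighbor distances has bounded ratio, even with $\sqrt z$ centers.
- For our score, $18$ cannot be replaced by a constant below $9$. If the remaining instance is measured by its LP relaxation, the worst-case factor is exactly $9$.

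**Proof Idea.** Let $\tau$ be the score at the cutoff. Consider the auxiliary problem in which a center costs $p$ and each point pays its squared distance, truncated at $\tau$. We never solve this problem, but the score nearly determines the region that its optimal solutions cover. A center with $r_p>\tau$ is not worth opening. A center with $r_p<\tau$ is worth opening unless another lies within $2\sqrt\tau$.

Thus the kept set lies between the neighborhoods of radii $\sqrt\tau$ and $3\sqrt\tau$ of an optimal auxiliary solution. We then vary the price until a single kept set has two such solutions, one with at most $k$ centers and one with at least $k$, and combine them.

## 2 Related Work

### 2.1 Robust Clustering

Charikar et al. [3] introduced the problem and related it to clustering with penalties, which is our auxiliary problem. Constant factors with both budgets respected are due to Chen [4] for $k$-Median and to Krishnaswamy, Li and Sandeep [13] for $k$-Means. The latter also round an LP to $k+1$ centers, and our lower bound on the line adapts one of their integrality gap examples. Sampling gives fast bicriteria algorithms [7, 8].

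The closest analysis is that of Jiang [11], who gives a combinatorial $(9+\epsilon)$-approximation with exact budgets. Its first stage also varies a price, interpolates between two solutions, and sets aside a last, partly paid center. Its inliers are chosen together with its centers, by a primal-dual process or a dynamic program. We do not improve that approximation ratio. Our result is that the outliers can be read from the fixed formula (1).

We use the bi-point rounding of Jain and Vazirani [10]. Moving between nearby solutions in small steps also appears in Ahmadian et al. [1].

### 2.2 Outlier Detection and KNN

Both parts of (1) have precedents. The value $r_p$ is the squared-distance form of the Mettu–Plaxton radius [14], which Czumaj et al. [5] recently used for clustering without outliers. The second step is the border-point rule of DBSCAN [6] and the reachability distance of OPTICS [2]. NKMeans [9] applies this rule with a fixed neighbor count of $2z$. We know of no earlier guarantee for a nearest-neighbor score that holds on all instances with exactly $z$ deletions and $k+O(1)$ centers.

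## 3 Preliminaries

### 3.1 Problem Definition

An instance consists of a multiset $X$ of $n$ points and a finite set $F$ of candidate centers in a metric space, together with integers $1\le k\le n$ and $0\le z<n$. Put $m=n-z$. For $S\subseteq X$ let

$$
f(S,C)=\sum_{x\in S}d(x,C)^2,\qquad \mathrm{OPT}_j(S)=\min_{C\subseteq F,\ |C|\le j}f(S,C).
$$

The robust cost of $C$ is $f_z(X,C)=\min_{|S|=m}f(S,C)$. Its minimum over $|C|\le k$ is $\mathrm{OPT}$. Fix an optimal solution $C^*$ with nonempty clusters, and let $n_{\min}$ be the size of its smallest cluster.

If centers may lie anywhere, take $F=X$. This increases $\mathrm{OPT}$ by a factor of at most $2$ in Euclidean space and $4$ in general.

### 3.2 Notations

Let $\mathrm{LP}_j(S)$ be the value of the standard LP relaxation of $\mathrm{OPT}_j(S)$. It is at most the cost of any convex combination of center sets whose average size is at most $j$.

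For $y\in F$ and $\tau>0$ define

$$
\gamma_\tau(y)=\sum_{x\in X}\max\{0,\ \tau-d(x,y)^2\}.
$$

This equals the maximum of $K\tau-\sum_{i\le K}d(y,\mathrm{NN}(y,i))^2$ over $0\le K\le n$. Hence

$$
\gamma_\tau(y)\ge p\iff r_p(y)\le\tau,\qquad \gamma_\tau(y)\le p\iff r_p(y)\ge\tau.\tag{2}
$$

Also $r_p(y)>d(y,\mathrm{NN}(y,1))^2$, because $p>0$.

## 4 Main Results

### 4.1 The Score and Its Rankings

Equal scores need care: among many identical groups, a detector must keep whole groups and not a few points of each. We therefore list tied points one neighborhood at a time.

Give each pair $(y,x)\in F\times X$ the *center* $y$ and the *time* $\max\{r_p(y),d(x,y)^2\}$.

**Definition 4.1.** A *sweep* at price $p$ is an ordering of $F\times X$, cut into consecutive nonempty *steps*, such that:

- **(S1)** times are nondecreasing, and the pairs in a step share their center and time;
- **(S2)** the pairs with a given center appear in nondecreasing order of distance;
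- **(S3)** every pair $(y,x)$ outside the first step with center $y$ has $d(x,y)^2\ge r_p(y)$.

A sweep ranks the points of $X$ by first appearance. The earliest time of a pair containing $x$ is $s_p(x)$, so this ranking is sorted by score.

The *canonical sweep* has one step for each center and time that occur together. Its steps are sorted by time, and all remaining ties are broken by index.

For sweeps $\sigma,\sigma'$ at the same price, the *$h$-splice* consists of the first $h$ steps of $\sigma$, followed by $\sigma'$ with the pairs already listed removed. It is again a sweep. Indeed, the unlisted pairs have no smaller times and, for each center, no smaller distances. Moreover, the first step of each center is taken intact from $\sigma$ or from $\sigma'$.

**The path.** Consider the linear functions of $p$ that appear in the definition of the values $r_p(y)$, together with the constants $d(x,y)^2$. Choose $0=p_0<p_1<\dots<p_\ell=\infty$ to include every positive price at which two distinct ones meet.

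On $(p_{i-1},p_i)$ the canonical sweep is a fixed sweep $\sigma_i$. Conditions (S1)–(S3) are closed in $p$, so $\sigma_i$ is also a sweep at the positive finite endpoints.

A *state* is a price together with a sweep at that price. The *path* runs through states by two kinds of *moves*:

- A *price move* keeps $\sigma_i$ and raises the price from $p_{i-1}$ to $p_i$.
- A *splice move* keeps the price $p_i$ and replaces the $h$-splice of $\sigma_i,\sigma_{i+1}$ by their $(h-1)$-splice. Lowering $h$ to $0$ turns $\sigma_i$ into $\sigma_{i+1}$.

The path needs only $O((n|F|)^3)$ sweeps and depends on neither $k$ nor $z$.

> **Algorithm 1.** Input: $X,F,k,z$ and a $k$-Means algorithm $\mathcal A$.
>
> 1. For each sweep on the path, let $S$ be its first $m$ points and compute $\mathcal A(S,k+1)$.
> 2. Return the computed center set of smallest robust cost.

Section 4.4 replaces this enumeration by bisection.

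### 4.2 Analysis with One Extra Center

**Theorem 4.2 (Restatement of Theorem 1.1).** *For every instance, some sweep on the path has a set $S$ of first $m$ points with*

$$
\mathrm{OPT}_{k+1}(S)\le18\,\mathrm{OPT}\qquad\text{and}\qquad \mathrm{LP}_{k+1}(S)\le 9\,\mathrm{OPT}.
$$

*Hence, if $\mathcal A$ is a $\beta$-approximation, Algorithm 1 returns a set $C$ of at most $k+1$ centers with $f_z(X,C)\le18\beta\,\mathrm{OPT}$.*

Fix a state with price $p$, and let $S$ be its first $m$ points. The *closing step* is the step in which the $m$-th distinct point first appears. Let $y_0$ be its center and $\tau>0$ its time. Then $\tau$ is the $m$-th smallest score, so it is the same for all sweeps at price $p$ and is continuous in $p$.

Let $Y$ be the set of centers, and $T$ the set of points, that occur before the closing step. Thus $T\subsetneq S$.

**Lemma 4.3.**

1. *If $y\in Y$, then $\gamma_\tau(y)\ge p$, and every $x$ with $d(x,y)^2<\tau$ lies in $T$.*
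2. *If $y\notin Y$, then $\gamma_\tau(y)\le p$.*
3. *Every point of $T$ is within $\sqrt\tau$ of $Y$. Every point of $S\setminus T$ is within $\sqrt\tau$ of $y_0$. Also $\gamma_\tau(y_0)\ge p$.*

*Proof.* The first step with center $y$ contains a nearest neighbor of $y$, so its time is $r_p(y)$. Thus $r_p(y)\le\tau$ on $Y\cup\{y_0\}$, and $r_p(y)\ge\tau$ outside $Y$. By (2), this gives all the claims about $\gamma_\tau$.

Let $y\in Y$ and $d(x,y)^2<\tau$. If $r_p(y)<\tau$, the pair $(y,x)$ has time less than $\tau$. If $r_p(y)=\tau$, then (S3) places the pair in the first step with center $y$. In both cases it precedes the closing step.

The distance bounds hold because every pair up to the end of the closing step has time at most $\tau$. ∎

For $C\subseteq F$, with $d(x,\emptyset)=\infty$, define

$$
\varphi_C(x)=\min\{\tau,d(x,C)^2\},\qquad L(C)=\sum_{x\in X}\varphi_C(x)+p|C|,\qquad \Psi(C)=\sum_{x\in S}\varphi_C(x).
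$$

A *certificate* of the state is a set $C\subseteq Y$ that minimizes $L$ over all subsets of $F$ and satisfies $d(y,C)\le2\sqrt\tau$ for every $y\in Y$. Certificates are used only in the analysis.

**Lemma 4.4.** *For every minimizer $C'$ of $L$, there is a certificate containing $C'\cap Y$. Every certificate $C$ satisfies*

$$
0<\Psi(C)=L(C)-\tau z-p|C|\le \mathrm{OPT}+p(k-|C|),\tag{3}
$$

$$
d(x,C)^2\le9\varphi_C(x)\ \text{ for } x\in T,\qquad f(S,C\cup\{y_0\})\le9\Psi(C).\tag{4}
$$

*Proof.* Start from $C'$ and remove the centers outside $Y$ one at a time. Removing $y$ raises $\sum_x\varphi(x)$ by at most $\gamma_\tau(y)\le p$ and saves $p$. So the set remains a minimizer.

Next, while some $y\in Y$ is farther than $2\sqrt\tau$ from the current set, add it. Before the addition, every point within $\sqrt\tau$ of $y$ has $\varphi=\tau$. Hence $\sum_x\varphi(x)$ falls by $\gamma_\tau(y)\ge p$, and the set remains a minimizer. The process ends at a certificate.

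Now let $C$ be any certificate. Since $C\subseteq Y$, Lemma 4.3 gives $\varphi_C=\tau$ outside $T$. This proves the equality in (3). It also proves positivity, because $S\setminus T\neq\emptyset$. The upper bound follows from

$$
L(C)\le L(C^*)\le\mathrm{OPT}+\tau z+pk.
$$

A point $x\in T$ is within $\sqrt\tau$ of $Y$, hence within $3\sqrt\tau$ of $C$. So $d(x,C)^2\le9\varphi_C(x)$. A point $x\in S\setminus T$ has $d(x,y_0)^2\le\tau=\varphi_C(x)$. Summing proves (4). ∎

Fix an integer $j\ge0$. Call a state *low* if it has a certificate of size at most $j$, and *high* if it has one of size at least $j$. By Lemma 4.4, every state is low or high.

**Lemma 4.5.** *If a state is both low and high, then with $V=\mathrm{OPT}+p(k-j)$,*

$$
\mathrm{OPT}_{j+1}(S)\le18V\qquad\text{and}\qquad\mathrm{LP}_{j+1}(S)\le9V.
$$

*Proof.* Take certificates $C_1,C_2$ of sizes $k_1\le j\le k_2$. Choose $a,b\ge0$ with $a+b=1$ and $ak_1+bk_2=j$, taking $a=1$ if $k_1=k_2$. By (3),

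$$
a\Psi(C_1)+b\Psi(C_2)\le V.
$$

Together with (4), this proves the LP bound. If $a\ge1/2$, then $C_1\cup\{y_0\}$ has cost at most $9\Psi(C_1)\le18V$, and we are done.

Assume $a<b$. Then $k_2>0$, so $Y$ and both certificates are nonempty. Map each $c\in C_1$ to its nearest center $\pi(c)\in C_2$. Since $c\in Y$, we have $d(c,\pi(c))\le2\sqrt\tau$.

Extend $\pi(C_1)$ to a subset of $C_2$ of size $k_1$. Add $j-k_1$ of the other $k_2-k_1$ centers of $C_2$ uniformly at random, and call the result $C$. It has $j$ centers and contains each center of $C_2$ with probability at least $b$.

Fix $x\in T$, and put $u=\sqrt{\varphi_{C_1}(x)}$ and $v=\sqrt{\varphi_{C_2}(x)}$. Let $c$ be a center of $C_1$ nearest to $x$. We bound $e=d(x,\pi(c))$ in three cases.

**Case 1: $u,v<\sqrt\tau$.** Then $d(c,C_2)\le u+v$, so $e\le2u+v$.

**Case 2: $u<\sqrt\tau=v$.** Then $e\le u+2\sqrt\tau=u+2v$.

**Case 3: $u=\sqrt\tau$.** The point $x$ is within $v$ of $Y$. This follows from $C_2\subseteq Y$ if $v<\sqrt\tau$, and from Lemma 4.3 otherwise. Hence $d(x,c)\le v+2\sqrt\tau$, and $e\le4u+v$.

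We have $(u+2v)^2\le2u^2+8v^2$ and

$$
(4u+v)^2=18u^2+9v^2-2(u-2v)^2.
$$

So $e^2\le18u^2+9v^2$ in all three cases.

The center $\pi(c)$ always belongs to $C$, and $d(x,C_2)\le e$. Using (4) and $a<b$,

$$
\mathbb E\,d(x,C)^2\le b\,d(x,C_2)^2+ae^2\le9bv^2+a(18u^2+9v^2)\le18(au^2+bv^2).
$$

A point $x\in S\setminus T$ is served by $y_0$ at cost at most $\tau=a\varphi_{C_1}(x)+b\varphi_{C_2}(x)$. Summing over $S$ gives $\mathbb E\,f(S,C\cup\{y_0\})\le18V$. ∎

**Lemma 4.6.** *Along a price move, the low states and the high states each form a closed set. If a splice move starts at a state that is not low, it ends at a high state.*

*Consequently, any portion of the path that leads from a state that is not low to a low state contains a state that is both low and high.*

*Proof.* Along a price move, $Y$ is fixed and $\tau$ is continuous. For a fixed $C\subseteq Y$, being a certificate amounts to finitely many non-strict inequalities between continuous functions of $p$. There are finitely many sets $C$, so the first claim follows.

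Consider a splice move from $h$ to $h-1$ between sweeps $\sigma,\sigma'$. It leaves $p$, $\tau$ and $L$ unchanged. Let $Y_h$ and $Y_{h-1}$ be the sets $Y$ of the two states, and let $y$ be the center of step $h$ of $\sigma$. We claim that

$$
Y_h\setminus\{y\}\subseteq Y_{h-1}.
$$

If the $h$-splice closes within its first $h$ steps, then all steps before its closing step also begin the $(h-1)$-splice. They contain fewer than $m$ points, so the claim holds.

Otherwise the $h$-splice closes in what remains of some step $i$ of $\sigma'$. Then the first $h$ steps of $\sigma$ and the first $i-1$ steps of $\sigma'$ together contain fewer than $m$ points. This stays true without step $h$ of $\sigma$. So all pairs of the remaining steps precede the closing step of the $(h-1)$-splice, which proves the claim.

If the starting state is not low, it has a certificate with at least $j+1$ centers. At least $j$ of them lie in $Y_{h-1}$. By Lemma 4.4, the end state is high.

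For the last assertion, some move in the portion starts at a state that is not low and ends at a low one. If it is a splice move, its end is also high. If it is a price move, two nonempty closed sets cover an interval, so they intersect. ∎

*Proof of Theorem 4.2.* Take $j=k$. Suppose first that $\sigma_1$ is low at arbitrarily small prices. Its set $S$ is fixed. Letting $p\to0$ in (3) and (4) gives

$$
\mathrm{LP}_{j+1}(S)\le\mathrm{OPT}_{j+1}(S)\le9\,\mathrm{OPT}.
$$

Otherwise some state with sweep $\sigma_1$ is not low. By (3), every state with $p>\mathrm{OPT}$ is low. Lemma 4.6 gives a state that is both low and high, and Lemma 4.5 applies with $V=\mathrm{OPT}$. ∎

### 4.3 Analysis with Exactly $k$ Centers

The extra center serves only the closing step. When that center cannot be afforded, the closing step turns out to contribute few points.

**Theorem 4.7 (Restatement of Theorem 1.2).** *For every instance and every $\epsilon\in(0,1]$, some sweep on the path has a set $S'$ of first $m-\lfloor\epsilon\min\{z,n_{\min}\}\rfloor$ points with*

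$$
\mathrm{OPT}_k(S')\le18(2+1/\epsilon)\,\mathrm{OPT}.
$$

*Proof.* Take $j=k-1$. If $\sigma_1$ is low at arbitrarily small prices, then $\mathrm{OPT}_k(S)\le9\,\mathrm{OPT}$ as above. By (3), this case always applies when $\mathrm{OPT}=0$.

Otherwise, follow the path from a small price at which the state is not low to a state with price $P=(1+1/\epsilon)\mathrm{OPT}$. If the final state is low, Lemmas 4.6 and 4.5 give a state with

$$
\mathrm{OPT}_k(S)\le18(\mathrm{OPT}+P).
$$

This suffices, since $S'\subseteq S$.

Suppose the final state is not low, and let $C$ be a certificate of it. Then $|C|\ge k$. Since $P>\mathrm{OPT}$, (3) forces $|C|=k$ and $\Psi(C)\le\mathrm{OPT}$.

If $d(y_0,C)\le2\sqrt\tau$, all of $S$ is within $3\sqrt\tau$ of $C$. Then $f(S,C)\le9\Psi(C)\le9\,\mathrm{OPT}$, and we are done. So assume $d(y_0,C)>2\sqrt\tau$. By (4), and because $\varphi_C=\tau$ outside $T$,

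$$
f(T,C)\le9\,\mathrm{OPT},\qquad \tau\,|S\setminus T|\le\mathrm{OPT}.\tag{5}
$$

Let $B=\{x\in X:d(x,y_0)^2<\tau\}$. Then $\tau|B|\ge\gamma_\tau(y_0)\ge P$. Also $\varphi_C=\tau$ on $B$, so $\tau|B\cap S|\le\mathrm{OPT}$. Therefore

$$
\tau z\ge\tau|B\setminus S|\ge P-\mathrm{OPT}=\mathrm{OPT}/\epsilon.
$$

Next, compare $C$ with the set obtained from $C^*$ by removing the center of its smallest cluster:

$$
\tau z+Pk\le L(C)\le\mathrm{OPT}+\tau(z+n_{\min})+P(k-1).
$$

Hence $\tau n_{\min}\ge\mathrm{OPT}/\epsilon$ as well. By (5), $|S\setminus T|\le\epsilon\min\{z,n_{\min}\}$. So $S'\subseteq T$, and $f(S',C)\le9\,\mathrm{OPT}$. ∎

**Large clusters.** This recovers the guarantee of [12], up to the constant and the search over prices. Suppose $n_{\min}\ge cz$ with $c>1$, and take $\epsilon=\min\{1,(c-1)/2\}$. Then $S'$ contains at least a fraction $\theta=(c-1)/(2c)$ of every optimal cluster.

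Let $C=\mathcal A(S',k)$. For each optimal center $c^*$, average the inequality $d(c^*,C)^2\le2d(x,c^*)^2+2d(x,C)^2$ over the kept points of its cluster. Routing every optimal inlier through its optimal center then gives

$$
f_z(X,C)\le2\,\mathrm{OPT}+\frac4\theta\big(\mathrm{OPT}+f(S',C)\big)=O_c(\beta)\,\mathrm{OPT},
$$

with exactly $k$ centers and $z$ outliers.

### 4.4 Runtime Analysis

A sweep is computed by sorting $n|F|$ pairs. For $F=X$ this takes $O(n^2\log n)$ time, as does sorting all neighbor lists. Few sweeps need to be examined.

**Theorem 4.8.** *Suppose all squared distances between $X$ and $F$ are integers of size at most $\Delta$, and put $\lambda=\log(2n|F|\Delta)$. Let $\mathcal A$ be a deterministic $\beta$-approximation. One can find a sweep on the path whose first $m$ points $S$ satisfy $f(S,\mathcal A(S,k+1))=O(\beta^2)\,\mathrm{OPT}$, using $O(\lambda^3)$ calls to $\mathcal A$ and $O(n|F|\lambda^3)$ further time.*

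The proof is in Appendix B. If more centers are allowed, neither splices nor fine tuning are needed.

**Corollary 4.9.** *Suppose all nonzero squared distances lie in $[1,\Delta]$. Consider the $O(\log(n\Delta))$ canonical sweeps at the prices $2^i/(10n)\le2n\Delta$, $i\ge0$. For every $k$, every $z$, and every integer $1\le t\le n$, one of them has*

$$
\mathrm{OPT}_{k+t}(S)\le9(1+2k/t)\,\mathrm{OPT}.
$$

*Proof.* If $\mathrm{OPT}>0$, choose a price in $[\mathrm{OPT}/t,\,2\,\mathrm{OPT}/t)$. By (3), a certificate has at most $k+t-1$ centers and satisfies $\Psi\le\mathrm{OPT}+pk$. Now apply (4). If $\mathrm{OPT}=0$, the smallest price gives at most $k$ centers and cost below $1$, hence cost $0$. ∎

## 5 Lower Bounds

Say that $x$ is *denser* than $x'$ if $d(x,\mathrm{NN}(x,K))\le d(x',\mathrm{NN}(x',K))$ for all $K$, with strict inequality for some $K$. A ranking is *monotone* if denser points always come first. This includes the KNN heuristic for every $K$, and the summed score of [12], when ties favor denser points.

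**Theorem 5.1.**

1. *Let $0\le\epsilon\le1/4$. There are arbitrarily large instances on the line, with $F=X$ and $k=2$, on which every monotone ranking and every sweep leaves $k$-Means cost at least $\mathrm{OPT}/(\epsilon+6/n)>0$ after at most $(1+\epsilon)z$ deletions.*
2. *With $F=X$, $k=2$ and $z$ deletions, monotone rankings have unbounded ratio even if $\sqrt z$ centers are allowed. This holds with $z/n$ arbitrarily small.*
3. *For every $\delta>0$, there is an instance on which every sweep has $\mathrm{OPT}_{2k}(S)\ge\mathrm{LP}_{2k}(S)\ge(9-\delta)\,\mathrm{OPT}>0$.*

*Proof.* **Part 1.** For $W\ge4$, let $A$ consist of $W$ points at $0$ and $W$ points at $1$. Let $D$ consist of $W-1$ points at $W+1$. Put $X=A\cup D$, $q=\lfloor\epsilon W\rfloor+1$ and $z=W-1-q$, so that $m=2W+q$. Centers at $0$ and $W+1$ serve $m$ points at cost $q+1$. No two locations hold $m$ points, so $0<\mathrm{OPT}\le\epsilon W+2$.

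Every point of $A$ is denser than every point of $D$, so a monotone ranking lists $A$ first.

Every sweep does the same. For $y\in\{0,1\}$ and all $\tau>0$ we have $\gamma_\tau(y)>\gamma_\tau(W+1)$, so $r_p(y)<r_p(W+1)$. Hence all of $A$ appears before any pair with center $W+1$. By (S2), the centers $0$ and $1$ also list all of $A$ before any point of $D$.

Since $(1+\epsilon)z<z+q=|D|$, all of $A$ and some point of $D$ are kept. Any two centers then cost at least $W$. The ratio is at least $W/(\epsilon W+2)\ge1/(\epsilon+6/n)$. The same bound holds for any detector that prefers the denser region $A$ to $D$.

**Part 2.** Take $t\ge3$ stars, each with a hub and $t-1$ leaves at unit distance. Add one location holding any number $H\ge t$ of points. Points in different components are at distance $\Lambda>2$. Put $z=t^2-t$.

The heavy location and one star give $0<\mathrm{OPT}\le t-1$. The heavy points and the hubs are all denser than every leaf, so a monotone ranking keeps exactly these points. They meet $t+1$ components. Any $t\ge\sqrt z$ centers therefore cost at least $\Lambda^2$, and $\Lambda$ is arbitrary.

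**Part 3.** Let $m=kw$. Take $k$ stars, each with one candidate center adjacent to $w$ data points. Add a decoy component with $m$ candidate centers. Each of them is adjacent to the same $w$ data points and to one private data point. Use shortest-path distances within components and distance $4$ between them. Set $z=n-m$, so that $\mathrm{OPT}=m$.

Every $r_p$ exceeds $1$. For each $\tau>1$, a decoy center has strictly larger $\gamma_\tau$ than a star center, so it has strictly smaller $r_p$. As in Part 1, every sweep lists all decoy points first.

Thus $S$ contains at least $m-w$ private points. Each is at distance at least $3$ from every center except its own. Even fractionally, $2k$ centers cost at least

$$
9(m-w-2k)=9(1-1/k-2/w)\,m.
$$

Now take $k$ and $w$ large. ∎

## 6 Conclusion

Outlier detection can be separated from clustering without any assumption on the data. One explicit family of nearest-neighbor rankings, independent of $k$ and $z$, contains a constant-factor choice of outliers for every $k$ and $z$. The separation costs one center, and a detector that always prefers denser regions cannot avoid that cost.

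# Appendix

## A Future Work

The worst-case factor of the score with $k+1$ centers lies between $9$ and $18$, and its exact value is open. The factor may be smaller in Euclidean space. We have not evaluated the score experimentally.

## B Deferred Proof of Theorem 4.8

With integer squared distances, two distinct lines from Section 4.1 can meet only at a fraction with denominator at most $n$. Let the $p_i$ be all such positive fractions up to $n\Delta+1$. Use the portion of the path between the prices $1/(10n)$ and $n\Delta+1$, and take $j=k$.

If $\mathrm{OPT}=0$, then (3) and (4) show that the first state has $\mathrm{OPT}_{k+1}(S)<1$, so its cost is $0$. Otherwise we try every power of two $U\le2n\Delta$. Consider the one with $\mathrm{OPT}\le U<2\,\mathrm{OPT}$.

**A test for low states.** *Accept* a state if some $g\in\{0,1,2,4,8,\dots\}$ with $g\le k$ satisfies

$$
f\big(S,\mathcal A(S,k+1-g)\big)\le18\beta(U+pg).
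$$

Every low state is accepted. Indeed, given a certificate of size $k-g'$, choose $g\le g'\le2g$ and apply (3) and (4). In particular, the last state is accepted. If the first state is accepted, then $\mathrm{OPT}_{k+1}(S)=O(\beta U)$, because $pg<1\le U$.

**Bisection.** Otherwise, bisection finds a move from a rejected state to an accepted one. Distinct fractions $p_i$ differ by at least $1/n^2$. So we first bisect over the multiples of $1/n^2$, rounding each up to the next $p_i$ in $O(n)$ time and testing the state $(p_i,\sigma_i)$. We then bisect over the at most $n|F|+1$ moves between two consecutive such states. This examines $O(\lambda)$ states.

The starting state of the move found is not low. Acceptance is a closed condition along a price move, and every state is accepted or high. The argument of Lemma 4.6 therefore gives a state that is both accepted and high. It has the same set $S$ as the end of the move.

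**Rounding.** For this $S$ we have two solutions, padded with repeated centers if necessary:

- one with $k+1-g$ centers and cost at most $18\beta(U+pg)$;
- one with $k+1+g''$ centers, for some $g''\ge0$, and cost at most $9(\mathrm{OPT}-pg'')\le18\beta(U-pg'')$.

Give them weights $a$ and $b$ so that the average size is $k+1$. The average cost is at most $18\beta U$.

If $a\ge1/5$, use the first solution. Otherwise apply the random choice from Lemma 4.5. A point at distances $d_1,d_2$ from the two solutions then has expected cost at most

$$
bd_2^2+a(2d_1+d_2)^2\le bd_2^2+5a(d_1^2+d_2^2)\le5(ad_1^2+bd_2^2).
$$

In both cases $\mathrm{OPT}_{k+1}(S)\le90\beta U$.

Return the examined state that minimizes $f(S,\mathcal A(S,k+1))$. Over all values of $U$ we examine $O(\lambda^2)$ states. Each needs $O(n|F|\lambda)$ time and $O(\lambda)$ calls to $\mathcal A$. ∎

## C Extension to $k$-Median

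Replace squared distances by distances in (1) and in Sections 3 to 4.3, and replace $\sqrt\tau$ by $\tau$. The factor in (4) becomes $3$.

In Lemma 4.5, put $u=\varphi_{C_1}(x)$ and $v=\varphi_{C_2}(x)$. The same three cases give $e\le6u+3v$. For $a<b$, the expected cost of $x$ is then at most

$$
3bv+a(6u+3v)\le6(au+bv).
$$

No other step in the proofs of Theorems 4.2 and 4.7 depends on the exponent. For robust $k$-Median, Theorem 4.2 therefore holds with factors $6$ and $3$ in place of $18$ and $9$. Theorem 4.7 holds with factor $6(2+1/\epsilon)$.
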